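# Training Depth versus Sampling Steps: Tight Limits on Trajectory Refinement in Generative Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order flow matching tries to shorten sampling by regressing on more than the velocity. We determine how much any choice of regression targets can achieve. We allow networks of unlimited capacity, any coordinatewise corruption of the data, arbitrary bounded targets, and several training stages whose targets call earlier networks. For distributions on $[-1,1]^d$ and polylogarithmically many stages, we prove that the number of sampling steps times the sequential depth of training must be $\widetilde\Omega(\sqrt d)$. Below this threshold, uniformly small regression errors can cause Wasserstein error of order $\sqrt d$. Thus flow matching of any order, with any additional heads, needs $\widetilde\Omega(\sqrt d)$ steps. One-step generation needs $\frac12\log_2d-O(\log\log d)$ stages if each target chains two network calls, and $\widetilde\Omega(\sqrt d)$ refreshes in consistency training. All three bounds are tight up to the logarithmic terms. The proof rests on a lower bound for agreement: two algorithms with shared randomness and exact posterior samples need $\widetilde\Omega(\sqrt d)$ rounds to produce the same typical point.

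## 1 Introduction

Diffusion models [HJA20] and flow matching [LCB+23, LGL23] share a simple training rule: corrupt a data point and fit a network to a known target by least squares. The cost comes at generation time, when the network must be evaluated many times in sequence.

Two remedies have been proposed. The first keeps the training rule and enriches the target, for example with accelerations [CGL+25]. Gong et al. [GLL+25] give approximation bounds for such fields, motivated by one-step generation. The second remedy is bootstrapping, in which trained networks produce the targets for new ones [SH22, SDCS23, FHLA25, GDB+25].

When only the score is learned, $\widetilde\Theta(\sqrt d)$ evaluations are necessary and sufficient in the worst case [XP26, CCC+26, WZ26]. This leaves open the question behind both remedies.

> *Can better regression targets give few-step generation? If not, how much bootstrapping is needed?*

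Lower bounds for score queries do not answer it. A regression target is an arbitrary function of true data, so the trained network need not be computable from a few scores.

We answer both questions. Let $N$ be the number of sampling steps, each of which may contain polynomially many parallel evaluations. At inverse-polynomial regression error, the optimal costs are as follows (Theorems 4.1 and 4.2).

| How the targets are built | Optimal cost |
|---|---|
| From data alone, with any targets of any order | $N=\widetilde\Theta(\sqrt d)$ |
| By a consistency chain with $n$ refreshes | $Nn=\widetilde\Theta(\sqrt d)$ |
| In $S$ stages, from data and $b\ge2$ sequential calls to earlier networks | $Nb^{S-1}=\widetilde\Theta(\sqrt d)$ |

In particular, the halving of steps in progressive distillation is essentially optimal among all regression schemes whose targets chain two calls.

To treat all targets at once, we give the algorithm exact samples from every denoising posterior. Sampling is then trivial. However, a generator trained by regression is a reproducible function of its seed, and we prove that reproducible sampling remains hard (Theorem 4.3).

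**Roadmap.** Section 2 discusses earlier work. Section 3 defines the model, and Section 4 states the results. Section 5 builds the hard distribution and proves the main lemmas. Section 6 concludes. The appendix proves the formal theorems.

## 2 Related Work

**High-Order Flow Matching and Few-Step Generation.** The bounds of [GLL+25] concern the size of networks that approximate acceleration fields for Besov densities in fixed dimension. Approximation of distilled and one-step maps is studied in [GLSZ26, Yak26]. We grant unlimited network capacity and ask what the training procedure can deliver. We are not aware of an earlier lower bound for arbitrary regression targets or for the number of distillation stages.

**Query and Round Complexity.** Xun and Price [XP26] prove that $\widetilde\Omega(\sqrt d)$ queries to $L^2$-accurate scores are necessary. Matching samplers appear in [CCC+26, WZ26]. With parallel queries, [ABC+25] gives $\widetilde O(\sqrt d)$ rounds. Lower bounds of $\widetilde\Omega(d^{1/3})$ rounds hold for conditional marginals [AGR24], and for $L^2$-accurate scores of near-isotropic mixtures [KW26]. All these lower bounds rely on the oracle hiding the support of the target. Our oracle reveals points of the support on request.

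**Sources of the Techniques.** Random codebooks of hidden size come from [XP26], and spreading mass over many sizes appears in [CCC+26, WZ26]. We couple such codebooks through a random graph, which recalls the problem of finding cliques with few probes [FGN+20]. Bounding the progress per round goes back to [KUW88]. Our model of regression is a conditional, nested form of statistical queries [Kea98]. The notion of agreement, and its link to statistical queries, comes from replicable learning [ILPS22, BGH+23]. Our rounding combines the exponential mechanism [MT07] with an exponential race, as in [LA21].

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 define posterior queries and regression pipelines. Section 3.4 quotes a sampler, which we use only for upper bounds.

### 3.1 Notations

Let $I^d=[-1,1]^d$ and $[n]=\{1,\dots,n\}$. The Euclidean Wasserstein distances are $\mathsf W_1\le\mathsf W_2$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log d$. All algorithms are measurable and have unlimited computation.

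### 3.2 Posterior Queries

**Definition 3.1 (Posterior Query).** Let $\pi$ be a distribution on $I^d$. A query is a function $f(y)=\prod_{i=1}^df_i(y_i)$, with each $f_i\ge0$ bounded and measurable. The answer is a fresh sample from the law proportional to $f\,\mathrm d\pi$. If $\int f\,\mathrm d\pi=0$, the answer is $0$.

An *$(R,Q)$-algorithm* makes $R$ rounds of at most $Q$ queries each. The queries of a round depend only on the algorithm's coins and its earlier rounds.

For the interpolation $x_t=\alpha_tZ+\beta_tY$ with $Z\sim\mathcal N(0,I_d)$ and $Y\sim\pi$, the law of $Y$ given $x_t=x$ corresponds to $f_i(y)=\exp(-(x_i-\beta_ty)^2/(2\alpha_t^2))$. Non-Gaussian noise, per-coordinate schedules and rounded observations also give product likelihoods.

### 3.3 Regression Pipelines

A *program* is a randomized algorithm that runs a fixed sequence of layers. A *sampling layer* makes posterior queries in parallel. A *calling layer* evaluates networks in parallel.

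**Definition 3.2 (Regression Pipeline).** A pipeline with $S$ stages, width $W$ and $N$ steps trains networks $F_1,\dots,F_S:\{\pm1\}^W\to[-1,1]^W$. It consists of the following programs, which do not depend on $\pi$.

- For each $s\in[S]$, a *target* $P_s$ maps $u\in\{\pm1\}^W$ to a random point of $[-1,1]^W$. It has at most $a_s$ sampling layers and at most $b_s$ layers calling $F_1,\dots,F_{s-1}$, where $a_s,b_s\ge1$.
- A *generator* has $N\ge1$ calling layers and no sampling layer. It outputs a point of $\mathbb R^d$.

Each program makes at most $W$ queries and calls in total. The *training depth* $\Delta_S$ is given by
$$\Delta_0=0,\qquad \Delta_s=a_s+b_s\Delta_{s-1}.$$
A *$\tau$-accurate training* is any choice of networks such that, for all $s$ and $u$,
$$\|F_s(u)-\mathbb E[P_s(u)]\|_\infty\le\tau.$$

The width bounds only the input length, output length and number of calls. The networks themselves are arbitrary functions. The mean $\mathbb E[P_s(u)]$ is the population least-squares optimum. A target bounded by $B$ fits the model after dividing it and $\tau$ by $B$. Here are the main examples.

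- **High-order flow matching** has $S=a_1=1$. Its target draws $Y$ from the posterior and returns $\alpha_t^{(k)}Z+\beta_t^{(k)}Y$ for all desired $k$.
- **Covariance heads and derivatives of the marginal velocity** also have $S=a_1=1$. They are polynomials in posterior moments, hence means of functions of several independent posterior samples.
- **Progressive distillation and shortcut models** have $a_s=1$ and $b_s=2$. Each refresh of the frozen target network is a stage.
- **Mean flows**, with derivatives taken by finite differences, have $a_s=b_s=1$.

**Definition 3.3 (Consistency Chain).** A chain with $n$ refreshes first trains a teacher $F_1$ with one sampling layer. Starting from a fixed function $F^{(0)}$, it then trains $F^{(1)},\dots,F^{(n)}$. The target of $F^{(i)}$ at $u$ is $F^{(i-1)}(u')$, where $u'$ is computed from $u$ with one sampling layer and one layer of teacher calls. The generator calls $F_1$ and $F^{(n)}$. Width and accuracy are as in Definition 3.2.

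### 3.4 A First Order Upper Bound

**Lemma 3.4 (Theorem 1.1 in [CCC+26], with $\eta=d^{-1/2}$).** Let $Y\sim\pi$ satisfy $\mathbb E\|Y\|_2^2\le d$. Let $\pi_t=\pi*\mathcal N(0,tI_d)$ and $\delta,\epsilon\in(0,1)$. Suppose that
$$\sup_{t\ge\delta}\ t\,\mathbb E_{\pi_t}\|\widehat s_t-\nabla\log\pi_t\|_2^2\le\epsilon_{\rm sc}^2.$$
For some $\ell=O(\log(2d/(\delta\epsilon)))$, there is an algorithm that makes at most $2\sqrt d\,\ell^6$ queries to $\widehat s$ and whose output is within $\epsilon+d^{1/4}\ell^3\epsilon_{\rm sc}$ of $\pi_\delta$ in total variation.

## 4 Main Result

Section 4.1 states the general lower bound. Section 4.2 gives the tight trade-offs, and Section 4.3 gives the underlying theorem on agreement.

### 4.1 Lower Bound for Every Regression Pipeline

**Theorem 4.1 (Main Theorem, Informal Version of Theorem B.1).** If the following conditions hold:

- A pipeline has $S$ stages, width $W$, training depth $\Delta_S$ and $N$ steps.
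- For every $\pi$ on $I^d$ and every $\tau$-accurate training, its $\mathsf W_1$ error is less than $\sqrt d/25$.

Then
$$N\Delta_S=\Omega\Big(\frac{\sqrt d}{S^3\log^{3/2}(dW/\tau)}\Big).$$

Outputting the origin has error at most $\sqrt d$. So below the threshold, a pipeline improves on this trivial generator by at most a constant factor.

### 4.2 Tight Trade-offs

**Theorem 4.2 (Informal Version of Theorem C.1).** For polynomial width and small inverse-polynomial $\tau$, the three costs in the table of Section 1 are necessary for $\mathsf W_1$ error below $\sqrt d/25$ and sufficient for $\mathsf W_2$ error $1/d$.

In particular, the optimal number of stages for one-step generation with $a_s=1$ and $b_s=2$ is $\frac12\log_2d\pm O(\log\log d)$. With $a_s=b_s=1$ it is $\widetilde\Omega(d^{1/8})$, whatever the targets.

A second sequential call inside the target therefore saves exponentially many stages.

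### 4.3 Agreement from Exact Posterior Samples

**Theorem 4.3 (Informal Version of Theorem A.1).** Two algorithms share their coins but receive independent answers to their posterior queries. With $Q$ queries per round, they need $\Omega(\sqrt d/\log^{3/2}(dQ))$ rounds to approximate the same typical point of $\pi$.

The same number of rounds is needed to evaluate any deterministic transport from noise to $\pi$, such as the flow matching map or the optimal transport map.

## 5 Technique Overview

We split the coordinates into $K\approx\sqrt d$ blocks. A sample encodes a clique of a weighted random graph, with at most one vertex per block and edge probability $2^{-J}$. The weights are spread over $44JK$ hidden dyadic scales, and no product likelihood can concentrate them on fewer scales.

Two independent samples share a new vertex only if it is heavy. Fixing one common vertex raises the effective weight of its neighbors by only $J$ scales. Hence each round adds few common vertices, although each sample contains many private ones.

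Section 5.1 gives the construction. Section 5.2 describes what a transcript reveals. Section 5.3 proves three structural lemmas, and Section 5.4 gives the rounding that links regression to agreement.

### 5.1 The Hard Distribution

Given $d\ge2$ and $Q,R\ge1$, set
$$J=\lceil3\log_2(dQ)\rceil+14,\quad p=2^{-J},\quad K=\Big\lfloor\sqrt{\tfrac{d}{528J}}\Big\rfloor,\quad L=44JK,\quad D=12L.$$
Throughout Sections 5.1–5.3 we assume
$$K\ge20JR.\tag{1}$$
Then $K\ge280$ and $d/2\le KD\le d$.

Fix a code $\Omega\subset\{\pm1\}^D$ with pairwise Hamming distances at least $D/4$ and $|\Omega|\ge e^{D/8}\ge4^L$. It exists by greedy packing and Hoeffding's inequality. Distinct codewords are at Euclidean distance at least $\sqrt D$.

**Definition 5.1 (Random Graph and Target).** A *vertex* is a triple $v=(j,x,h)\in[K]\times\Omega\times[L]$, with block $j$, symbol $x$ and level $h$. Put
$$q_v=2^h/|\Omega|,\qquad w_v=2^{-h}/L.$$
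The random graph $G$ consists of independent bits. Each vertex $v$ is present with probability $q_v$. Each pair of vertices in different blocks is adjacent with probability $p$.

A *pattern* is a set of vertices in distinct blocks. A *face* is a pattern whose vertices are present and pairwise adjacent. The empty set is a face. The weight of a pattern is
$$\omega(C)=p^{-\binom{|C|}2}\prod_{v\in C}w_v.$$
To sample from $\pi_G$, choose a face $C$ with probability proportional to $\omega(C)$. For each $(j,x,h)\in C$, write $x$ in block $j$. Fill the other blocks with independent uniform codewords, and the last $d-KD$ coordinates with zeros.

A point $y\in\Omega^K\times\{0\}^{d-KD}$ *carries* the vertex $(j,x,h)$ if its $j$-th block is $x$. Let $\mathcal T_G$ be the set of such points that carry every vertex of some face of size at least $K/10$.

**Lemma 5.2 (Typical Points).** We have $\mathbb E[\pi_G(\mathcal T_G)]\ge0.999$.

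*Proof.* For a pattern $C$, let
$$m(C)=\mathbb E\big[\omega(C)\mathbf 1[C\text{ is a face}]\big]=\prod_{v\in C}q_vw_v.$$
Within one block and one level, the numbers $q_vw_v$ sum to $1/L$. So the faces of size less than $K/10$ have expected total weight $\sum_{k<K/10}\binom Kk\le2^{0.47K}$.

Let $Z'$ be the total weight of the faces that use only levels $h>L/2$. Then $\mathbb EZ'=(3/2)^K\ge2^{0.58K}$. Disjoint patterns contribute independent terms. Two patterns with intersection $I$ contribute
$$m(C)\,m(C')\,p^{-\binom{|I|}2}\prod_{v\in I}q_v^{-1}$$
to the second moment. Summing over nonempty patterns $I$ on these levels gives
$$\frac{\operatorname{Var}Z'}{(\mathbb EZ')^2}\le\sum_{I\ne\emptyset}p^{-\binom{|I|}2}\prod_{v\in I}q_vw_v^2\le(1+2^{JK-L/2})^K-1\le2^{-K},$$
where the second step uses $\binom{|I|}2\le K|I|$ and $w_v\le2^{-L/2}$.

By Chebyshev's inequality, $Z'\ge\mathbb EZ'/2$ except with probability $4\cdot2^{-K}$. Hence
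$$\mathbb E[1-\pi_G(\mathcal T_G)]\le4\cdot2^{-K}+2\cdot2^{-0.11K}<0.001.\qquad\square$$

### 5.2 Face Queries and Transcripts

A *face query* is a tuple $g=(g_1,\dots,g_K)$ of functions $g_j:\Omega\to[0,\infty)$, each with average $1$. The *activity* of $v=(j,x,h)$ is $\lambda_g(v)=w_vg_j(x)$. The answer is a random face $C$, chosen with probability $\omega_g(C)/Z_g(G)$, where
$$\omega_g(C)=p^{-\binom{|C|}2}\prod_{v\in C}\lambda_g(v),\qquad Z_g(G)=\sum_{C\text{ face}}\omega_g(C)\ge1.$$

**Lemma 5.3 (Reduction and Scale Invariance).** A posterior query to $\pi_G$ can be simulated with one face query. Moreover, for every $g$, every block $j$ and every $z>0$,
$$\sum_{v\text{ in block }j}q_v\lambda_g(v)=1,\qquad\sum_{\substack{v\text{ in block }j\\ z\le\lambda_g(v)<2z}}q_v\lambda_g(v)\le\frac1L.\tag{2}$$

*Proof.* The support of $\pi_G$ is all of $\Omega^K\times\{0\}^{d-KD}$, because the empty face has weight $1$. So whether $\int f\,\mathrm d\pi_G=0$ does not depend on $G$. If the integral is positive, let $g_j$ be the normalized factor of $f$ on block $j$. By Bayes' rule, the posterior of the face is proportional to $\omega_g$. Given the face, the other blocks are independent with the known laws $g_j/|\Omega|$.

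For (2), note that $q_v\lambda_g(v)=g_j(x)/(L|\Omega|)$. For each $x$, at most one level puts the activity in $[z,2z)$. $\square$

A *protocol* makes a fixed number of face queries, each a deterministic function of the earlier answers. A *transcript* $T=(C_1,\dots,C_n)$ is a sequence of patterns, and it determines the queries $g^1,\dots,g^n$.

Let $B(T)$ be the set of vertex and edge bits that must be on for every $C_t$ to be a face. For a set of bits $B$, let $\rho(B)$ be the prior probability that all are on. Put
$$\Gamma(T)=\rho(B(T))\prod_t\omega_{g^t}(C_t).$$

**Lemma 5.4 (Comparison).** Let $\Pr[T]>0$.

1. If $B'$ is disjoint from $B(T)$, then $\Pr[\text{all bits of }B'\text{ are on}\mid T]\le\rho(B')$.
2. Suppose $T'$ is obtained by deleting vertices from answers of $T$, and it determines the same queries. Then $\Pr[T]\le\Pr[T']\cdot\Gamma(T)/\Gamma(T')$.

*Proof.* Let $\Psi(G)=\prod_tZ_{g^t}(G)^{-1}$, and let $G\vee B$ be $G$ with the bits of $B$ switched on. Independence of the bits gives
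$$\Pr[T]=\Gamma(T)\,\mathbb E[\Psi(G\vee B(T))]$$
and
$$\Pr[T,\ B'\text{ on}]=\rho(B')\,\Gamma(T)\,\mathbb E[\Psi(G\vee B(T)\vee B')].$$
Switching on a bit can only add faces, so it cannot increase $\Psi$. This proves the first claim. The second follows in the same way from $B(T')\subseteq B(T)$. $\square$

### 5.3 Bounds on Shared Faces

The first lemma says that different answers cannot be combined into a new face.

**Lemma 5.5 (No Merging).** Consider a protocol with $n$ queries. Except with probability $n^3K^2p/2$, the following holds for all $t\le n$: every nonempty face contained in $C_1\cup\dots\cup C_t$ is contained in one of $C_1,\dots,C_t$.

*Proof.* Call $t$ *surprising* if two vertices of $C_1\cup\dots\cup C_t$ are adjacent, but none of these answers contains both. There are at most $(nK)^2/2$ pairs. By Lemma 5.4(1), each $t$ is surprising with probability at most $(nK)^2p/2$.

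Suppose no time is surprising, and let $E$ be a face as in the statement. Choose $v\in E$ whose first appearance is latest, say at time $u$. Every other vertex of $E$ has appeared by time $u$ and is adjacent to $v$. It therefore shares one of the first $u$ answers with $v$, and this answer must be $C_u$. So $E\subseteq C_u$. $\square$

**Lemma 5.6 (Shared Vertices Are Heavy).** If the following conditions hold:

- Two protocols run on the same $G$, and neither sees the other's answers.
- Their last queries are $g$ and $g'$, with answers $C$ and $C'$.

Then, except with probability $Kp$, every $v\in C\cap C'$ that lies in no earlier answer of either protocol satisfies $\lambda_g(v)\ge p^{|C\cap C'|}$.

*Proof.* Regard the two protocols as one. Let $T$ be a transcript of positive probability with a violating vertex $v$. Obtain $T'$ by deleting $v$ from $C$ and $C'$. No query depends on these two answers, so Lemma 5.4(2) applies.

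The bits lost are $v$ itself and its $|C\cup C'|-1$ edges. Therefore
$$
\begin{aligned}
\frac{\Gamma(T)}{\Gamma(T')}&=q_vp^{|C\cup C'|-1}\cdot\lambda_g(v)p^{1-|C|}\cdot\lambda_{g'}(v)p^{1-|C'|}\\
&=q_v\lambda_{g'}(v)\cdot\lambda_g(v)p^{1-|C\cap C'|}\\
&\le p\,q_v\lambda_{g'}(v),
\end{aligned}
$$
where the last step holds because $v$ is violating.

The pair $(T',v)$ determines $T$, and $T'$ determines $g'$. By (2), the total probability is at most
$$\sum_{T'}\Pr[T']\sum_vp\,q_v\lambda_{g'}(v)=Kp.\qquad\square$$

**Lemma 5.7 (Heavy Vertices Are Few).** If the following conditions hold:

- $T$ is a transcript of positive probability, and $V$ is the union of its answers.
- The next query is $g$, with answer $C$.
- $r\ge1$, and $\mathcal S$ is a family of at most $2^{Jr^2}$ subsets of $V$, determined by $T$.

Then, given $T$, the following event has probability at most $2^{-r}$: the set $\sigma=C\cap V$ belongs to $\mathcal S$, and $C\setminus V$ contains $r$ vertices of activity at least $p^{|\sigma|+r}$.

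*Proof.* Write $\lambda=\lambda_g$ and $\mu(\sigma)=\Pr[C\cap V=\sigma\mid T]$. Fix $\sigma\in\mathcal S$ and a set $U$ of $r$ vertices outside $V$ such that $\sigma\cup U$ is a pattern. We bound
$$P(\sigma,U)=\Pr[C\cap V=\sigma,\ U\subseteq C\mid T]$$
in two ways.

First, delete $U$ from $C$. Each edge of $C$ touching $U$ lies outside $B(T)$, so its factor $p$ in $\rho$ cancels its factor $p^{-1}$ in $\omega_g$. Applying Lemma 5.4(2) and summing over $C$ gives
$$P(\sigma,U)\le\mu(\sigma)\prod_{v\in U}q_v\lambda(v).\tag{3}$$
Second, $\sigma\cup U$ must be a face. By Lemma 5.4(1),
$$P(\sigma,U)\le p^{r|\sigma|+\binom r2}\prod_{v\in U}q_v.\tag{4}$$

Suppose all activities in $U$ are at least $p^{|\sigma|+r}$. Define integers $i_v\ge0$ by
$$2^{i_v}\le\lambda(v)/p^{|\sigma|+r}<2^{i_v+1},$$
and let $|i|=\sum_vi_v$. Then (3) and (4) give
$$P(\sigma,U)\le\min\{\mu(\sigma),2^{Jr^2-|i|}\}\prod_{v\in U}q_v\lambda(v).$$

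Fix $\sigma$, the blocks of $U$ and the vector $i$. By (2), the products sum to at most $L^{-r}$. Now sum over $\sigma$, using $\sum_\sigma\mu(\sigma)\le1$ and $|\mathcal S|\le2^{Jr^2}$. With $\theta=1/(2Jr)$, the probability of the event is at most
$$
\begin{aligned}
\binom KrL^{-r}\sum_{i\in\mathbb Z_{\ge0}^r}\min\{1,2^{2Jr^2-|i|}\}
&\le\binom KrL^{-r}\,2^{2Jr^2\theta}(1-2^{-\theta})^{-r}\\
&\le\Big(\frac{eK}{rL}\Big)^r(8Jr)^r\\
&\le2^{-r}.
\end{aligned}
$$
The first step uses $\min\{1,z\}\le z^\theta$. The second uses $1-2^{-\theta}\ge\theta/2$, and the last uses $L=44JK$. $\square$

### 5.4 Stable Rounding

Let $1/\beta$ be a positive integer and $\mathcal Z=(\beta\mathbb Z\cap[-1,1])^W$. A *clock array* $\xi=(\xi_z)_{z\in\mathcal Z}$ consists of independent exponential variables of mean $1$. For $m\in[-1,1]^W$, define
$$\mathsf{round}(m;\xi)=\arg\min_{z\in\mathcal Z}\ \xi_z\,e^{\|z-m\|_1/\beta}.$$

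**Lemma 5.8 (Stable Rounding).** For all $m,m'\in[-1,1]^W$, $z\in\mathcal Z$ and $\tau>0$:

1. $\Pr[\|\mathsf{round}(m;\xi)-m\|_\infty>\tau]\le6We^{-\tau/\beta}$.
2. $\Pr[\mathsf{round}(m';\xi)\ne z\mid\mathsf{round}(m;\xi)=z]\le2\|m-m'\|_1/\beta$.

*Proof.* The point $z$ is chosen with probability proportional to $c_z=e^{-\|z-m\|_1/\beta}$. This law is a product over coordinates. In each coordinate the normalizer is at least $e^{-1/2}$, and the grid points farther than $\tau$ have total weight at most $2e^{-\tau/\beta}/(1-e^{-1})$. This proves the first claim.

Let $\gamma=\|m-m'\|_1/\beta$. Replacing $m$ by $m'$ changes each weight by a factor between $e^{-\gamma}$ and $e^{\gamma}$. So both roundings equal $z$ if $\xi_y/c_y>e^{2\gamma}\xi_z/c_z$ for all $y\ne z$. This event has probability
$$\frac{c_z}{c_z+e^{2\gamma}\sum_{y\ne z}c_y}\ge e^{-2\gamma}\frac{c_z}{\sum_yc_y}.$$
The second claim follows from $1-e^{-2\gamma}\le2\gamma$. $\square$

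The second bound holds conditionally on *every* outcome. This lets us handle programs that choose their inputs after seeing other rounded values.

## 6 Conclusion

In the worst case, richer regression targets do not reduce the $\widetilde\Theta(\sqrt d)$ sequential steps of a generative flow. Bootstrapping can move these steps from generation into training, and progressive distillation does so at the optimal rate.

The lower bounds concern worst-case distributions and tolerate no conclusion about a particular data set. They cover regression with coordinatewise corruption. They do not cover adversarial or distribution-matching losses, or regression on inputs produced by a learned coupling. For general targets with $a_s=b_s=1$, the bound $\widetilde\Omega(d^{1/8})$ may not be tight. Removing the factor $S^3$ from Theorem 4.1 would raise it to $\widetilde\Omega(\sqrt d)$.

# Appendix

**Roadmap.** Section A proves the lower bound for agreement. Section B transfers it to regression pipelines. Section C derives the trade-offs and their matching upper bounds.

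## A Lower Bound for Agreement

**Theorem A.1 (Formal Version of Theorem 4.3).** There is an absolute constant $c>0$ with the following property. If the following conditions hold:

- $d\ge2$, $Q\ge1$ and $1\le R\le c\sqrt d/\log^{3/2}(dQ)$.
- $\pi_G$ and $\mathcal T_G$ are as in Section 5.1.
- $\mathcal A$ and $\mathcal B$ are $(R,Q)$-algorithms, and neither sees the other's answers.
- Their coins have any joint law independent of $G$.

Then their outputs satisfy
$$\Pr\big[\text{some }y\in\mathcal T_G\text{ is within }\sqrt d/20\text{ of both }Y_{\mathcal A}\text{ and }Y_{\mathcal B}\big]\le0.001.\tag{5}$$

Moreover, let $Z$ be noise independent of $G$, and let $\Phi_G$ be any maps such that $\Phi_G(Z)\sim\pi_G$ for each $G$. An $(R,Q)$-algorithm given $Z$ comes within $\sqrt d/20$ of $\Phi_G(Z)$ with probability at most $0.04$.

*Proof.* For small $c$, condition (1) holds. By Lemma 5.3, we may assume that both algorithms make face queries. Fix all coins, and pad each round to exactly $Q$ queries. Each algorithm is then a protocol with $n=RQ$ queries.

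Let $V_{\mathcal B}$ be the union of all answers of $\mathcal B$. Let $V_\ell$ be the union of the answers of $\mathcal A$ in its first $\ell$ rounds. For a query $t$ of $\mathcal A$ in round $\ell$, write $C_t$ for its answer and $\lambda_t$ for its activities. Put
$$\sigma_t=C_t\cap V_{\ell-1},\qquad U_t=C_t\setminus V_{\ell-1},\qquad I_t=C_t\cap V_{\mathcal B}.$$
These are the old, new and shared vertices of the answer. We will show that $|I_t|\le JR$ for all $t$, with high probability.

**Step 1: structure of the answers.** Apply Lemma 5.5 to $\mathcal A$ alone, and to the protocol that runs all of $\mathcal B$ and then $\mathcal A$. Except with probability $5n^3K^2p$, both conclusions hold. They imply:

- **(a)** $\sigma_t$ is empty or is contained in an answer of $\mathcal A$ from an earlier round.
- **(b)** If $U_t$ meets $V_{\mathcal B}$, then $\sigma_t\subseteq V_{\mathcal B}$.

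For (b), note that the face $C_t\cap(V_{\mathcal B}\cup V_{\ell-1})$ lies in a single answer, either of $\mathcal B$ or of an earlier round of $\mathcal A$. It contains a vertex outside $V_{\ell-1}$, so that answer belongs to $\mathcal B$.

Next, apply Lemma 5.6 for every pair $t,u\in[n]$. The first protocol consists of the rounds of $\mathcal A$ before that of $t$, followed by query $t$ alone. The second consists of the first $u$ queries of $\mathcal B$. Taking $u$ to be the first time $\mathcal B$ sees a given vertex, we obtain the following except with probability $n^2Kp$:

- **(c)** Every $v\in U_t\cap V_{\mathcal B}$ satisfies $\lambda_t(v)\ge p^{|I_t|}$.

**Step 2: a list determined by $\mathcal A$ alone.** Let $\mathcal L_0=\{\emptyset\}$. We obtain $\mathcal L_\ell$ from $\mathcal L_{\ell-1}$ by adding a set $H_t$ for each query $t$ of round $\ell$ whose $\sigma_t$ is contained in a member of $\mathcal L_{\ell-1}$.

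To define $H_t$, let $r_t$ be the largest $r\ge0$ such that $U_t$ contains $r$ vertices of activity at least $p^{|\sigma_t|+r}$. Set
$$H_t=\sigma_t\cup\{v\in U_t:\lambda_t(v)\ge p^{|\sigma_t|+r_t}\}.$$
Maximality of $r_t$ gives $|H_t|=|\sigma_t|+r_t$.

**Step 3: the list covers the shared vertices.** Assume (a), (b) and (c). We show by induction on $\ell$ that for each $t$ in round $\ell$, the set $I_t$ lies in a member of $\mathcal L_\ell$.

By (a), $\sigma_t\cap V_{\mathcal B}$ is empty or lies in $I_{t'}$ for some $t'$ of an earlier round. So it lies in a member of $\mathcal L_{\ell-1}$. If $U_t$ misses $V_{\mathcal B}$, this set is $I_t$ and we are done.

Otherwise (b) gives $\sigma_t\subseteq V_{\mathcal B}$, so $H_t$ is added to the list. Let $r=|U_t\cap V_{\mathcal B}|$, so that $|I_t|=|\sigma_t|+r$. By (c), these $r$ vertices have activity at least $p^{|\sigma_t|+r}$. Hence $r\le r_t$ and $I_t\subseteq H_t$.

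**Step 4: the list grows slowly.** Condition on the first $\ell-1$ rounds of $\mathcal A$ only, and suppose all members of $\mathcal L_{\ell-1}$ have size at most $J(\ell-1)$. Fix a query $t$ in round $\ell$.

If $H_t$ is added and $|H_t|>J\ell$, then $r_t>J$ and $|\sigma_t|>J(\ell-1)-r_t$. So $\sigma_t$ arises from a member of $\mathcal L_{\ell-1}$ by deleting at most $r_t$ vertices.

For each $r\ge1$, the number of sets obtained by at most $r$ deletions is at most
$$(n+1)(K+1)^r\le2^{Jr^2},$$
because $(n+1)(K+1)\le4dQ\le2^J$. Lemma 5.7 therefore bounds the probability that $|H_t|>J\ell$ by $\sum_{r>J}2^{-r}=p$.

Considering the first round in which this happens, we conclude that all members of $\mathcal L_R$ have size at most $JR$, except with probability $np$.

**Step 5: the outputs.** Decode each output by replacing every block with a nearest codeword and the padding with zeros. The decoded output of $\mathcal A$ is a function of its transcript. By Lemma 5.4(1), it carries a present vertex that $\mathcal A$ has not seen with probability at most $K2^{L+1}/|\Omega|\le p$. The same holds for $\mathcal B$.

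Since $R\le K\le\sqrt d$, all exceptional events together have probability at most
$$(5n^3K^2+n^2K+n+2)\,p\le9(dQ)^3p<0.001.$$
Suppose none occurs. Let $E$ be a nonempty face carried by both decoded outputs. Then $E\subseteq V_R\cap V_{\mathcal B}$. By the conclusion of Lemma 5.5 for $\mathcal A$, it lies in some $C_t$, and hence in $I_t$. Steps 3 and 4 give
$$|E|\le JR\le K/20.\tag{6}$$

Now suppose that $y\in\mathcal T_G$ is within $\sqrt d/20$ of both outputs. A block that is not decoded to the corresponding block of $y$ contributes at least $D/4$ to the squared distance. So each output has at most $d/(100D)\le K/50$ such blocks.

Remove these blocks from the large face carried by $y$. What remains is a face carried by both decoded outputs, of size at least $K/10-2K/50>K/20$. This contradicts (6) and proves (5).

**Step 6: transport maps.** Let $\chi(G,Z)$ be the conditional success probability of the algorithm. Run two copies that share only $Z$. By (5),
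$$\mathbb E\big[\chi^2\,\mathbf 1[\Phi_G(Z)\in\mathcal T_G]\big]\le0.001.$$
Cauchy–Schwarz and Lemma 5.2 give $\mathbb E\chi\le\sqrt{0.001}+0.001<0.04$. $\square$

## B Lower Bound for Regression Pipelines

**Theorem B.1 (Main Theorem, Formal Version of Theorem 4.1).** There is an absolute constant $c'>0$ with the following property. If the following conditions hold:

- $d\ge2$ and $\tau\in(0,1]$.
- A pipeline with $S$ stages, width $W$ and $N$ steps satisfies
$$N\Delta_S\le\frac{c'\sqrt d}{S^3\log^{3/2}(dW/\tau)}.$$

Then there are a distribution $\pi$ on $I^d$ and a $\tau$-accurate training whose output law $\widehat\pi$ satisfies $\mathsf W_1(\widehat\pi,\pi)\ge\sqrt d/25$.

*Proof.* Set
$$1/\beta=\lceil10(W+S)/\tau\rceil,\qquad\Lambda=8W^2/\beta,\qquad M=\Lambda^{2S+4},\qquad Q=W(MW)^S.$$
For small $c'$ we have $S\le\Delta_S\le\sqrt d$, so $\log(dQ)=O(S^2\log(dW/\tau))$. Thus Theorem A.1 applies with this $Q$ and with $R=N\Delta_S$. Take $\pi=\pi_G$.

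**Step 1: the training.** Draw an independent clock array $\xi^{s,u}$ for each stage $s$ and input $u$. Define, in order of stages,
$$m_s(u)=\mathbb E[P_s(u)],\qquad F_s(u)=\mathsf{round}(m_s(u);\xi^{s,u}).$$
Here the expectation holds $G$ and $F_1,\dots,F_{s-1}$ fixed. By Lemma 5.8(1), the training $F=(F_1,\dots,F_S)$ fails to be $\tau$-accurate with probability at most
$$6SW2^We^{-10(W+S)}<10^{-6}.$$

Fix $G$ and one of the finitely many possible values $\varphi$ of $F$. Let $m_s^\varphi$ be the means computed from $\varphi$. Then
$$\{F=\varphi\}=\bigcap_{s,u}\big\{\mathsf{round}(m_s^\varphi(u);\xi^{s,u})=\varphi_s(u)\big\}.$$
Each event on the right involves one array. So **given $(G,F)$, the arrays remain independent**, and each is conditioned only on its own rounded value.

**Step 2: simulating a network.** Define a procedure $\mathsf{sim}_s(u)$ that has access to the clocks and to posterior queries. It runs $M$ copies of $P_s(u)$ in parallel, with fresh coins and samples. Each call to $F_{s'}(u')$ is replaced by a fresh run of $\mathsf{sim}_{s'}(u')$. It averages the $M$ outputs to get $\widehat m$ and returns $\mathsf{round}(\widehat m;\xi^{s,u})$.

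By induction, $\mathsf{sim}_s$ uses at most $\Delta_s$ rounds and $(MW)^s$ queries.

Condition on $(G,F)$. Let $e_s$ be the largest probability that $\mathsf{sim}_{s'}(u)\ne F_{s'}(u)$, over $s'\le s$ and all $u$. Let $e_0=0$.

Couple each simulated copy of $P_s(u)$ with an ideal copy that calls $F$, using the same coins and samples until a call is answered differently. Given $(G,F)$, the inputs called by the ideal copy are independent of the clocks and of the fresh randomness used to simulate the calls. So the two copies differ with probability at most $We_{s-1}$.

The ideal copies are independent, bounded, and have mean $m_s(u)$. Therefore
$$\mathbb E\|\widehat m-m_s(u)\|_1\le W\big(M^{-1/2}+2We_{s-1}\big).$$
The estimate $\widehat m$ uses only clocks of earlier stages. By Step 1 it is conditionally independent of $\xi^{s,u}$. Lemma 5.8(2) then gives
$$e_s\le\frac{2W}\beta\big(M^{-1/2}+2We_{s-1}\big).$$
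By induction, $e_s\le\Lambda^sM^{-1/2}$. In particular, $e_S\le\Lambda^{-2}$.

**Step 3: agreement.** Let $Y$ be the output of the generator with the networks $F$. Let $\mathcal A$ and $\mathcal B$ share the clocks and the generator's coins. Each runs the generator, replacing all calls by its own runs of $\mathsf{sim}$. Both are $(R,Q)$-algorithms, and their coins are independent of $G$.

By the coupling in Step 2, each outputs $Y$ except with probability $We_S<10^{-4}$. So (5) gives
$$\Pr[\operatorname{dist}(Y,\mathcal T_G)\le\sqrt d/20]\le0.0012.$$
Together with Lemma 5.2, this shows that
$$1-\pi_G(\mathcal T_G)+\Pr[\operatorname{dist}(Y,\mathcal T_G)\le\sqrt d/20\mid G,F]$$
has mean at most $0.0022$. By Markov's inequality and Step 1, with probability at least $0.97$ it is at most $0.1$ and $F$ is $\tau$-accurate.

For such $(G,F)$, every coupling of $\widehat\pi$ and $\pi_G$ puts the two points more than $\sqrt d/20$ apart with probability at least $0.9$. Hence $\mathsf W_1(\widehat\pi,\pi_G)\ge0.9\sqrt d/20>\sqrt d/25$. $\square$

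**Remark B.2 (Smooth Targets).** The theorem also holds for targets with $C^\infty$ densities on $I^d$, with error $3\sqrt d/100$. Let $\zeta$ have independent coordinates with a smooth density supported in $[-1,1]$. For $Y\sim\pi$, let $\pi'$ be the law of $0.995Y+0.005\zeta$.

A query $f$ to $\pi'$ is simulated by the query to $\pi$ with factors $y\mapsto\mathbb Ef_i(0.995y+0.005\zeta_i)$, followed by sampling $\zeta$ from its known conditional law. So a pipeline run on $\pi'$ is a pipeline of the same shape run on $\pi$. Finally, $\mathsf W_1(\pi,\pi')\le\sqrt d/100$.

## C Tight Trade-offs

**Theorem C.1 (Formal Version of Theorem 4.2).** Fix $\kappa\ge9$, and let $d$ be sufficiently large.

*Lower bounds.* If the following conditions hold:

- $W\le d^\kappa$ and $d^{-\kappa}\le\tau\le1$.
- The $\mathsf W_1$ error is less than $\sqrt d/25$ for every $\pi$ on $I^d$ and every $\tau$-accurate training.

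Then, with constants depending only on $\kappa$:

1. A pipeline with $a_s=1$ and $b_s=b\ge2$ has $Nb^{S-1}=\Omega(\sqrt d/\log^{9/2}d)$.
2. A consistency chain with $n\ge1$ refreshes has $Nn=\Omega(\sqrt d/\log^{3/2}d)$.
3. A pipeline with $a_s=b_s=1$ has $NS^4=\Omega(\sqrt d/\log^{3/2}d)$.

*Upper bounds.* Let $W=d^2$ and $\tau=d^{-9}$. There is $n_0=O(\sqrt d\log^6d)$ such that $\mathsf W_2$ error at most $1/d$ is achieved, for every $\pi$ on $I^d$ and every $\tau$-accurate training, by:

4. A pipeline with $a_s=1$ and $b_s=b$, whenever $Nb^{S-1}\ge n_0$.
5. A consistency chain with $N$ steps and $\lceil n_0/N\rceil$ refreshes, for every $N$.

*Proof.*

**Parts 1 and 3.** In Part 1 we have $\Delta_S=1+b+\dots+b^{S-1}\le2b^{S-1}$. If $S>1+\log_2d$, the claim is trivial. Otherwise it follows from Theorem B.1. In Part 3, apply Theorem B.1 with $\Delta_S=S$.

**Part 2.** We may assume $n\le d$. Train $F^{(1)},\dots,F^{(n-1)}$ without error. By the tower property, the regression optimum for $F^{(n)}$ at $u$ is $\mathbb E[F^{(0)}(u^{(n)})]$, where $u^{(n)}$ results from applying the $n$ transitions in turn.

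This is the optimum of a single target with $n$ sampling layers and $n$ layers of teacher calls. Padding inputs and outputs gives a two-stage pipeline of width $nW$ and depth $\Delta_2=2n$. Every $\tau$-accurate training of it yields a $\tau$-accurate training of the chain with the same output law. Apply Theorem B.1 with $S=2$.

**The teacher for Parts 4 and 5.** Take $\delta=\epsilon=d^{-4}$ in Lemma 3.4. Let $m(\theta,\nu)$ be the posterior mean for the query
$$f(y)=\exp(\langle\theta,y\rangle-\nu\|y\|_2^2/2).$$
By Tweedie's formula, $\nabla\log\pi_t(x)=(m(x/t,1/t)-x)/t$.

The inputs of $F_1$ encode the points $(\theta,\nu)$ of a grid of mesh $d^{-10}$ in $[-d^{13},d^{13}]^d\times[0,d^4]$. Its target is one posterior sample. To estimate $m(\theta,\nu)$, call $F_1$ at the nearest grid point and round the answer to mesh $d^{-9}$. Call the result $\widehat m$.

Inside the grid's range, rounding the input changes $\log f$ by at most $2d^{-9}$ on $I^d$. This changes each coordinate of the mean by at most $5d^{-9}$. Hence $\|\widehat m-m\|_\infty\le7d^{-9}$.

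For $t\ge\delta$ and $x\sim\pi_t$, we have $\mathbb E\|x/t\|_2^2\le2d^9$. So the input is out of range with probability at most $2d^{-17}$. It follows that
$$\mathbb E\|\widehat m-m\|_2^2\le49d^{-17}+8d^{-16}\le d^{-14}.$$
The score estimate $(\widehat m-x)/t$ therefore satisfies Lemma 3.4 with $\epsilon_{\rm sc}=d^{-5}$. We obtain a sampler that makes $n_0=O(\sqrt d\log^6d)$ calls to $F_1$ and is within $2d^{-4}$ of $\pi_\delta$ in total variation.

**A finite state.** Each call and each rounded answer takes $O(d\log d)$ bits. Given the transcript so far, the law of the next call does not depend on $F_1$. The same holds for the law of the output given the complete transcript.

Sample each call from $O(d\log d)$ fair bits, up to total variation error $d^{-5}$. This adds at most $n_0d^{-5}\le d^{-4}$ to the error. The *state* consists of all these bits and the transcript so far, and it fits in $W=d^2$ bits.

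Let $\mathsf{next}$ be the deterministic map that advances a state with one teacher call. It leaves completed and invalid states unchanged. The generator draws the bits, computes $\mathsf{next}^{n_0}$, draws the output given the transcript, and projects it onto $I^d$. Since projection is a contraction,
$$\mathsf W_2^2(\widehat\pi,\pi)\le d\delta+4d\cdot3d^{-4}\le d^{-2}.$$
It remains to compute $\mathsf{next}^{n_0}$ in $N$ steps. We may assume $b,N\le n_0$.

**Part 4.** For $S=1$, apply $\mathsf{next}$ directly. Otherwise, follow progressive distillation [SH22]. The target of $F_2$ is $\mathsf{next}^b$, and for $s\ge3$ the target of $F_s$ is $(\operatorname{sign}\circ F_{s-1})^b$.

These targets are deterministic sign vectors, and $\tau<1$. So $\operatorname{sign}\circ F_s=\mathsf{next}^{b^{s-1}}$ exactly. Applying the last network $N$ times completes the state.

**Part 5.** Let $n=\lceil n_0/N\rceil$ and let $F^{(0)}$ be the identity. Give $F^{(i)}$ the target $F^{(i-1)}\circ\mathsf{next}$. By induction, $\|F^{(i)}(u)-\mathsf{next}^i(u)\|_\infty\le i\tau<1$ for all $u$ and all $i\le n$. Thus $\operatorname{sign}\circ F^{(n)}=\mathsf{next}^n$, and $N$ applications complete the state. $\square$
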